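# Budgeted Multicut without Tree Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Engelberg, Könemann, Leonardi and Naor gave an $(\frac{e}{e-1}, O(\log^2 n\log\log n))$ bi-criteria approximation for the budgeted multicut problem in undirected graphs. Their proof relies on Räcke's hierarchical decomposition and on Sviridenko's algorithm for submodular maximization. We give a short, self-contained proof that uses neither. It rounds an explicit linear program by means of ball carving, a spanning forest and a fractional knapsack. The algorithm is deterministic. With $k$ terminals, it separates a $1-\epsilon$ fraction of the optimal weight while exceeding the budget by a factor of $O(\epsilon^{-1}\log k)$.

## 1 Introduction

In the *budgeted multicut* problem we are given an undirected graph with $n$ vertices and costs on its edges, weighted pairs drawn from a set of $k$ terminals, and a budget $B$. The task is to delete edges of total cost at most $B$ so as to disconnect pairs of the largest total weight. Engelberg et al. [6] introduced the problem under the name *weighted budgeted separating multiway cut* (*weighted BSMC*).

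Their main result for general graphs [6, Theorem 3] is a polynomial-time algorithm that achieves a $1-1/e$ fraction of the optimum at cost $O(\log^2 n\log\log n)\cdot B$. In this paper we reprove that theorem from first principles. We do not treat the other problems studied in [6].

### 1.1 Our Results

For every rational $\epsilon\in(0,1)$, we give a deterministic polynomial-time algorithm that achieves a $1-\epsilon$ fraction of the optimum at cost $O(\epsilon^{-1}\log k)\cdot B$. The theorem of [6] follows by taking $\epsilon=1/3$.

The natural linear programming relaxation has an unbounded integrality gap [6]. We repair it by using the fact that an optimal solution separates *at most* the optimal weight. Multiplying this bound by each distance variable gives a new family of constraints.

The rounding then has three steps. We carve the fractional metric into clusters, independently at each distance scale. We discard the clusters that are too expensive; summing the new constraints over a spanning forest shows that little value is lost. Finally, we choose among the remaining clusters as items in a knapsack.

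The only results used without proof are that linear programs can be solved in polynomial time, and that the greedy algorithm solves the fractional knapsack problem.

### 1.2 Related Work

The proof in [6] replaces the graph by a decomposition tree of Räcke [16], as constructed by Harrelson et al. [12], and runs Sviridenko's algorithm [19] on the tree. Better tree approximations are now available. They include Räcke's distribution over trees of quality $O(\log n)$ [17], its version for terminals of quality $O(\log k)$ [7], and the recent constructions of Hajiaghayi [10, 11]. The related *partial multicut* problem, in which a target number of pairs must be separated with no loss, is also approached through trees [9, 14]. Logarithmic bounds on the budget can be derived from these works, so our contribution is the proof rather than the bound.

The simplest earlier proof known to us uses [17], as explained by Andersen and Feige [1]. Written out in full, it has four stages:

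1. Construct low-diameter partitions [4].
2. Assemble them into a tree metric of low average stretch [8].
3. Convert stretch into congestion by duality, and compute a distribution over trees by repeating the first two stages with reweighted edges [17, 1].
4. Solve a budgeted coverage problem on each tree [19].

We keep only the first stage. The other three are replaced by one relaxation, one counting argument (Lemma 3) and a sort by profit per unit cost.

The clustering in Lemma 2 is not new. It is a deterministic form of the partition of Călinescu et al. [4], summed over scales as by Fakcharoenphol et al. [8]. We express it through the Jaccard distance, as in Broder's min-wise hashing [3]. Multiplying constraints by variables is the method of Sherali and Adams [18] and of Lovász and Schrijver [15]. Applying it to a guessed bound on the objective is known as *lifting the objective function*; see Karlin et al. [13] for knapsack and Chlamtáč et al. [5] for set cover. Bansal et al. [2] directly round a strengthened relaxation for the related small-set expansion problem. We are not aware of an earlier use of our relaxation, or of the forest argument, for budgeted multicut.

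## 2 Preliminaries

The input consists of an undirected graph $G=(V,E)$, costs $c:E\to\mathbb Z^+$, a positive integer budget $B$, and a set $S\subseteq V$ of $k\ge2$ terminals. The unordered pairs of distinct terminals are denoted by $\{s_j,t_j\}$, $j\in D$. Pair $j$ has an integer weight $w_j\ge0$.

**Definition 1.** *A set $C\subseteq E$* separates *pair $j$ if $s_j$ and $t_j$ lie in different components of $(V,E\setminus C)$. We write $w(C)$ for the total weight of the pairs that $C$ separates.*

**Problem 1 (Weighted BSMC).** Maximize $w(C)$ over all $C\subseteq E$ with $c(C)\le B$.

Let $OPT$ denote the optimal value. An *$(\alpha,\beta)$-approximation* is a polynomial-time algorithm whose output $C$ always satisfies $w(C)\ge OPT/\alpha$ and $c(C)\le\beta B$.

For $A\subseteq V$, the *boundary* $\delta(A)$ is the set of edges of $G$ with exactly one endpoint in $A$. A *metric* may assign distance zero to distinct points. We write $H_k=\sum_{i=1}^k 1/i$ and

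$$K=32H_kB.$$

## 3 Weighted BSMC in General Graphs

In this section we present the relaxation, then the clustering procedure, and then the algorithm and its analysis.

### 3.1 A Linear Programming Relaxation

Let $W>0$ be a guess for $OPT$. The variables are a metric $d$ on $V$ and, for every pair $j$, a number $x_j$ and another metric $d_j$ on $V$.

$$
\begin{aligned}
\max\ & \textstyle\sum_{j\in D} w_jx_j && && \text{(LIFT-LP)}\\
\text{s.t. }\ & \textstyle\sum_{uv\in E} c(uv)\,d(u,v)\le B && && (1)\\
& x_j=d(s_j,t_j)=d_j(s_j,t_j) && \text{for every } j\in D && (2)\\
& d_j(u,v)\le d(u,v)\le 1 && \text{for every } j\in D \text{ and } u,v\in V && (3)\\
& \textstyle\sum_{j\in D} w_j\,d_j(u,v)\le W\,d(u,v) && \text{for every } u,v\in V && (4)
\end{aligned}
$$

The metric axioms are linear, so this is a linear program of polynomial size. It is bounded, and the zero solution is feasible.

**Lemma 1.** *If $W\ge OPT$, then the value of LIFT-LP is at least $OPT$.*

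*Proof.* Let $C$ be an optimal solution of Problem 1. Set $d(u,v)=1$ if $u$ and $v$ lie in different components of $(V,E\setminus C)$, and $d(u,v)=0$ otherwise. Set $x_j=d(s_j,t_j)\in\{0,1\}$ and $d_j=x_jd$. Constraints (1)–(3) are immediate, and $\sum_j w_jx_j=OPT$. Constraint (4) holds because $\sum_j w_jd_j=OPT\cdot d\le Wd$. $\square$

### 3.2 Clustering at Every Scale

**Definition 2.** *Given a metric $d$ on $V$, a* clustering at scale $\ell$ *is a family of disjoint subsets of $V$, called* clusters, *whose union contains $S$. Each cluster has a designated* center *in $V$, not necessarily inside the cluster, that is within distance $\ell/8$ of all of its vertices.*

**Lemma 2.** *Given a rational metric $d$ satisfying (1) and a finite set $L\subseteq\{1,\frac12,\frac14,\dots\}$, one can compute in deterministic polynomial time a clustering $P_\ell$ at each scale $\ell\in L$ such that*

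$$\sum_{\ell\in L}\ \sum_{A\in P_\ell}\ell\cdot c(\delta(A))\le K. \tag{5}$$

*Proof.* For $r\ge0$, let $N_r(v)=\{z\in S: d(z,v)\le r\}$. With the convention $0/0=0$, define

$$J_r(uv)=\frac{|N_r(u)\,\triangle\, N_r(v)|}{|N_r(u)\cup N_r(v)|},\qquad g(r)=\sum_{uv\in E}c(uv)J_r(uv).$$

*Choosing the radii.* Fix an edge $uv$, and list the terminals $z_1,\dots,z_k$ by non-decreasing distance from $\{u,v\}$. The radii $r$ for which $z_i\in N_r(u)\triangle N_r(v)$ form an interval of length at most $d(u,v)$. For these radii, $N_r(u)\cup N_r(v)$ contains $z_1,\dots,z_i$. Hence $\int_0^\infty J_r(uv)\,dr\le\sum_i d(u,v)/i$, and (1) gives $\int_0^\infty g(r)\,dr\le H_kB$.

Let $r_\ell$ minimize $g$ on $[\ell/16,\ell/8]$. It can be found by enumeration, since $g$ changes only at the values $d(z,v)$. These intervals have disjoint interiors, so

$$\sum_{\ell\in L}\ell\cdot g(r_\ell)\le16H_kB=K/2.$$

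It remains to find, for each $r=r_\ell$, a clustering at scale $\ell$ whose boundary costs sum to at most $2g(r)$.

*Carving the clusters.* Let $R$ be the set of vertices not yet clustered, initially $V$. For $z\in S$, let $A_z=\{v\in R:d(z,v)\le r\}$, and define:

- $\mathrm{cut}(z)$, the sum of $c(uv)$ over the edges of $G[R]$ with exactly one endpoint in $A_z$;
- $\mathrm{credit}(z)$, the sum of $c(uv)J_r(uv)$ over the edges of $G[R]$ with at least one endpoint in $A_z$.

An edge $uv$ of $G[R]$ contributes $c(uv)\,|N_r(u)\triangle N_r(v)|$ to both $\sum_{z\in S}\mathrm{cut}(z)$ and $\sum_{z\in S}\mathrm{credit}(z)$, so these sums are equal. An empty $A_z$ contributes to neither. Thus, as long as $R$ contains a terminal, some non-empty $A_z$ satisfies $\mathrm{cut}(z)\le\mathrm{credit}(z)$. Make it a cluster with center $z$, remove it from $R$, and repeat.

An edge that gives credit to a chosen cluster leaves $G[R]$, so the chosen credits sum to at most $g(r)$. An edge on the boundary of a cluster is counted in $\mathrm{cut}(z)$ when its first endpoint is removed, and it lies on at most two boundaries. The boundary costs therefore sum to at most $2g(r)$. $\square$

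### 3.3 A Bi-criteria Approximation Algorithm

**Algorithm *LIFT-SEP*$(\epsilon)$:** Let $T=5K/\epsilon$. Execute the following steps for $W=1,2,4,\dots$, up to and including the first value with $W\ge\sum_j w_j$. Output the set $C_W$ that maximizes $w(C_W)$.

1. Solve LIFT-LP, and ignore the pairs with $x_j=0$. Give every other pair $j$ the scale $\ell_j\in\{1,\frac12,\frac14,\dots\}$ for which $x_j\le\ell_j<2x_j$.

2. Apply Lemma 2 to $d$ and the set of these scales. Regard clusters of different scales as distinct, and write $\ell_A$ for the scale of cluster $A$. The *clusters of pair $j$* are the clusters of $P_{\ell_j}$ that contain $s_j$ and $t_j$.

3. Call a cluster $A$ *cheap* if $c(\delta(A))\le T$, and *expensive* otherwise. A pair is *lost* if both of its clusters are expensive. Assign every other pair to exactly one of its cheap clusters, and let $p(A)$ be the total weight assigned to $A$.

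4. Solve the following fractional knapsack problem over the cheap clusters:
$$\max\Big\{\sum_A y_A\,p(A)\ :\ \sum_A y_A\,c(\delta(A))\le K,\ \ 0\le y_A\le1\Big\}.$$
Use the greedy algorithm, which takes the clusters of cost zero first and the others by non-increasing $p(A)/c(\delta(A))$. It returns an optimal $y$ with at most one fractional entry. Let $C_W=\bigcup_{A:\,y_A>0}\delta(A)$.

For the analysis, fix one value of $W$. Let $a_j$ and $b_j$ be the centers of the clusters of pair $j$. They are within distance $\ell_j/8$ of $s_j$ and $t_j$, respectively, in the metric $d$, and by (3) also in $d_j$. Constraint (2) and the triangle inequality give

$$d_j(a_j,b_j)\ \ge\ x_j-\frac{\ell_j}{4}\ >\ \frac{x_j}{2},\qquad\qquad d(a_j,b_j)\ \le\ x_j+\frac{\ell_j}{4}\ \le\ \frac54\,\ell_j. \tag{6}$$

In particular $a_j\ne b_j$. The two clusters of $j$ are therefore distinct, and the boundary of either one separates $j$.

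**Lemma 3.** $\displaystyle\sum_{j\text{ lost}}w_jx_j\le\frac{\epsilon W}{2}$.

*Proof.* Form a multigraph whose nodes are the expensive clusters, in which each lost pair is an edge joining its two clusters. Let $F$ be a set of lost pairs that forms a spanning tree in every component.

Root these trees, and map each edge of $F$ to its endpoint farther from the root. This maps the pairs of $F$ to distinct expensive clusters and preserves the scale. By (5),

$$\sum_{i\in F}\ell_i\ \le\sum_{A\text{ expensive}}\ell_A\ \le\ \frac KT=\frac\epsilon5. \tag{7}$$

The two clusters of any lost pair $j$ are joined by a path in $F$. Applying the triangle inequality for $d_j$ to the centers along this path, and using (6), we get

$$x_j\le2\,d_j(a_j,b_j)\le2\sum_{i\in F}d_j(a_i,b_i).$$

Consequently,

$$\sum_{j\text{ lost}}w_jx_j\ \le\ 2\sum_{i\in F}\sum_{j\in D}w_j\,d_j(a_i,b_i)\ \le\ 2W\sum_{i\in F}d(a_i,b_i)\ \le\ \frac52W\sum_{i\in F}\ell_i\ \le\ \frac{\epsilon W}2,$$

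where the last three inequalities use (4), (6) and (7), in that order. $\square$

**Theorem 1.** *For every rational $\epsilon\in(0,1)$ and every instance of weighted BSMC, Algorithm LIFT-SEP$(\epsilon)$ runs in deterministic polynomial time and outputs a set $C\subseteq E$ with*

$$w(C)\ge(1-\epsilon)\,OPT\qquad\text{and}\qquad c(C)\le32\Big(1+\frac5\epsilon\Big)H_kB.$$

*Proof.* The number of guesses $W$ is polynomial in the input length. For each guess, the linear program has an optimal solution of polynomial bit length that can be found in polynomial time, and at most $|D|$ scales occur. The running time is therefore polynomial.

For every $W$, the clusters with $y_A=1$ cost at most $K$ in total. At most one further cluster is used, and it is cheap. Hence $c(C_W)\le K+T$, which is the claimed bound on the cost.

The bound on the weight is trivial if $OPT=0$. Otherwise, consider the guess with $OPT\le W<2\,OPT$. The set $C_W$ separates every pair assigned to a cluster with $y_A>0$, and no pair is assigned twice. Thus $w(C_W)\ge\sum_A y_Ap(A)$. By (5), the scales $\ell_A\in(0,1]$ of the cheap clusters are themselves a feasible solution of the knapsack problem. Since $y$ is optimal,

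$$w(C_W)\ \ge\sum_{A\text{ cheap}}\ell_A\,p(A)\ =\sum_{j\text{ assigned}}w_j\ell_j\ \ge\ \sum_{j\in D}w_jx_j-\sum_{j\text{ lost}}w_jx_j.$$

By Lemmas 1 and 3, the right-hand side is at least $OPT-\epsilon W/2\ge(1-\epsilon)\,OPT$. $\square$

**Corollary 1** ([6, Theorem 3]). *Weighted BSMC has an $(\frac e{e-1},O(\log^2n\log\log n))$-approximation.*

*Proof.* For $\epsilon=\frac13$, Theorem 1 gives a $(\frac32,512H_k)$-approximation. We have $\frac32<\frac e{e-1}$ and $H_k\le1+\ln n$. $\square$

### 3.4 Further Discussion

The rounding uses constraint (4) only once, in Lemma 3, but the constraint cannot be dropped. Join two vertices $u$ and $v$ by $q\ge2$ internally disjoint paths of two edges each. For $j=1,\dots,q^2$, attach a leaf $s_j$ to $u$ and a leaf $t_j$ to $v$. Give these $q^2$ pairs weight 1 and all other pairs weight 0. Let every edge have cost 1, and let $B=1$, so that $OPT=1$.

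Give length $1/q$ to one edge of each path and length 0 to all other edges. Let $d$ and all the $d_j$ equal the resulting shortest-path metric. This solution satisfies (1)–(3) and has value $q=\Theta(\sqrt n)$. However, an edge set of cost $\beta<q$ leaves $u$ and $v$ connected, and so separates weight at most $\beta$. No rounding of this solution can therefore be polylogarithmic in both parameters. Constraint (4), applied to $u$ and $v$, excludes the solution whenever $W<q^2$.

We have not optimized the constants or the running time. Like the algorithm of [6], ours may exceed the budget, so it does not answer their question of whether a uni-criteria approximation exists.
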